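# The beta-hypergeometric continued fraction with square root division can diverge on symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real beta-hypergeometric distribution is the law of an almost surely convergent continued fraction with beta entries. Hassairi, Masmoudi and Regaig have stated a matrix version of this result. We study its range of validity on $r\times r$ matrices when the entries are independent with distribution $\beta^{(2)}_{b,a}$ and the quotient of $w$ by $y$ is $y^{-1/2}wy^{-1/2}$. This is the only continuous division algorithm for which the quotient of the identity by $y$ is $y^{-1}$. The convergents always tend in law to the beta-hypergeometric distribution, and they converge almost surely if $b\le 10^{-17}a^3/r^2$. The order $a^3/r^2$ cannot be improved: if $b=Ma^3/r^2$ with $M\ge10^{10}$, $r\ge r_0(M)$ and $a\ge a_0(M,r)$, they diverge almost surely, and no measurable function of the entries solves the recursion of the fraction. The proof rests on a lower bound for a Lyapunov exponent.

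*Keywords:* Beta-hypergeometric distribution, symmetric matrices, division algorithm, random continued fraction, Lyapunov exponent.

## 1 Introduction

Let $W_1,W_2,\ldots$ be independent positive random variables with the beta distribution of the second kind $\beta^{(2)}_{b,a}$, whose density is proportional to $w^{b-1}(1+w)^{-a-b}$. By a theorem of Asci, Letac and Piccioni [2], the continued fraction
$$
\cfrac{1}{1+\cfrac{W_1}{1+\cfrac{W_2}{1+\cdots}}}\tag{1.1}
$$
converges almost surely, and its value has the beta-hypergeometric distribution $\mu_{a,a,b}$. Moreover, for $X>0$ independent of $W_1$,
$$
X\sim \frac{1}{1+W_1X}\quad\text{if and only if}\quad X\sim\mu_{a,a,b}.\tag{1.2}
$$
Their theorem also allows the second parameter to alternate between two values $a$ and $a'$. Letac and Piccioni [15] have extended it to a five-parameter family.

Hassairi, Masmoudi and Regaig [12] have defined $\mu_{a,a',b}$ on positive definite matrices. Their Theorem 3.2 states matrix versions of (1.1) and (1.2) for all ranks and all admissible parameters. Almost sure convergence is inferred there, as in the real case, from the divergence of the series of the inverses of the entries.

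A matrix fraction requires a division algorithm, and [12] uses the Cholesky decomposition $y=tt^*$. However, the change of variables in the proof of Theorem 3.1 of [12] uses the Jacobian of the ordinary inversion, whereas the Cholesky quotient of the identity $e$ by $y$ is $(t^*t)^{-1}$. We therefore work with the only continuous algorithm for which $e/y=y^{-1}$. It is the one given by the quadratic representation, whose use in this context is attributed to Letac in [12]. We make no claim about the Cholesky fraction.

With this algorithm, (1.2) holds for all parameters, but (1.1) may have no value. Let $b^*(a,r)$ be the infimum of the $b$ for which the fraction fails to converge almost surely in rank $r$. Theorems 3.1 and 3.2 below show that
$$
10^{-17}\,\frac{a^3}{r^2}\le b^*(a,r)\le 10^{10}\,\frac{a^3}{r^2}\qquad\text{for } r\ge r_0,\ a\ge a_0(r).\tag{1.3}
$$
In our examples the divergence is not an oscillation between two limits, and no summation method can assign to the fraction a value satisfying its recursion.

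The other convergence results known to us concern linear fractional maps. Bernadac [5] treats fractions whose numerators equal $e$. Hassairi [11] gives a criterion, applied to beta entries, for fractions in which the numerator is factorized. Such maps do not increase the invariant Riemannian distance (Bougerol [6]). In [12], and here, it is the denominator that is factorized, and this property is lost. The Kesten recursion with the square root in the same position has been studied in distribution in [1], [8] and [13], and its diffusion limit in [8].

Two ideas are borrowed from the theory of stochastic flows. Isotropic noise tends to stretch tangent vectors in high dimension (Le Jan [14], Baxendale and Harris [3]), and a positive Lyapunov exponent keeps two trajectories apart (Baxendale and Stroock [4]). The main new ingredient is an explicit quadratic form, (3.2), which detects the stretching in the present model.

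Section 2 defines the fraction, identifies its limit in law and gives moment bounds. Section 3 contains the divergence theorem and the matching convergence theorem.

## 2 Matrix variate beta continued fraction

Let $r\ge2$ and $m=(r+1)/2$. We write $V$ for the space of real symmetric $r\times r$ matrices, $\Omega$ for the cone of positive definite matrices, $\Delta$ for the determinant, and $I=\{x\in\Omega:x\le e\}$. The Frobenius norm is $|x|$, the operator norm is $\|x\|$, and $\tau(x)=\operatorname{tr}(x)/r$. The $L^k$ norm of a real random variable is $\|\cdot\|_k$. A random matrix is called *invariant* if its law is invariant under orthogonal conjugation.

For $a,b>(r-1)/2$, the distribution $\beta^{(2)}_{b,a}$ on $\Omega$ has density proportional to $\Delta(w)^{b-m}\Delta(e+w)^{-a-b}$. We recall some classical facts (see [10]). It is the law of
$$
W=\Gamma_a^{-1/2}\Gamma_b\Gamma_a^{-1/2},\tag{2.1}
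$$
where $\Gamma_a,\Gamma_b$ are independent Wishart matrices with Laplace transforms $\Delta(e+s)^{-a}$ and $\Delta(e+s)^{-b}$. The matrix $W$ is invariant, $W^{-1}\sim\beta^{(2)}_{a,b}$, and $W_{11}$ has the real distribution $\beta^{(2)}_{b,a-(r-1)/2}$. In particular, $\log\|W^{\pm1}\|$ have moments of all orders, and $EW=\frac{b}{a-m}e$ if $a>m$.

A division algorithm is a rule $w/y=g(y)^{-1}w\,g(y)^{*-1}$ with $g(y)g(y)^*=y$.

**Proposition 2.1.** *The only division algorithm which is continuous in $y$ and satisfies $e/y=y^{-1}$ is $w/y=y^{-1/2}wy^{-1/2}$.*

**Proof.** The condition says that $g(y)$ is normal. Thus $g(y)=y^{1/2}k(y)$, where $k(y)$ is orthogonal, commutes with $y$, and is continuous up to sign. Let $y$ have simple spectrum. For $0<t\le1$, the matrix $k(e+t(y-e))$ is a diagonal matrix of signs in the eigenbasis of $y$. By continuity, $k(y)=\pm k(e)$. Hence $k(e)$ commutes with all such $y$, so $k(e)=\pm e$. $\square$

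From now on $W,W_1,W_2,\ldots$ are independent with distribution $\beta^{(2)}_{b,a}$, and
$$
F_w(x)=(e+x^{1/2}wx^{1/2})^{-1}.
$$
The convergents of the matrix fraction (1.1) are
$$
S_n=F_{W_1}\circ\cdots\circ F_{W_n}(e).
$$
We also use the Markov chain $X_n=F_{W_n}(X_{n-1})$ on $I$, with kernel $P$, and the derivative $D_n(x)$ of $F_{W_n}\circ\cdots\circ F_{W_1}$ at $x$. Two chains $(X_n,\tilde X_n)$ driven by the same $(W_n)$, from a starting pair independent of $(W_n)$, form a *two-point motion*. Reversing the order of $W_1,\ldots,W_n$ gives
$$
(S_n,S_{n+k})\sim(X_n,\tilde X_n)\quad\text{when } X_0=e,\ \tilde X_0\sim S_k.\tag{2.2}
$$

If $y=x^{1/2}wx^{1/2}$, then $(w^{1/2}x^{1/2}w^{1/2})^2=w^{1/2}yw^{1/2}$. So $F_w$ is a diffeomorphism onto its image, and both it and its inverse are built from sums, products, square roots and inversions. Recall that $|g(x)-g(y)|\le \operatorname{Lip}(g)|x-y|$ for a real function $g$ on an interval containing the spectra of $x$ and $y$. It follows that, for distinct $x,\tilde x\in I$,
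$$
\left|\log\frac{|F_w(x)-F_w(\tilde x)|}{|x-\tilde x|}\right|\le C\log\left(\|x^{-1}\|+\|\tilde x^{-1}\|+\|w\|+\|w^{-1}\|\right).\tag{2.3}
$$
We also have
$$
\|X_n^{-1}\|\le1+\|W_n\|\qquad(n\ge1).\tag{2.4}
$$
Thus the logarithmic increments of distances, of tangent vectors and of volumes along the chain are bounded in $L^2$.

The beta-hypergeometric distribution $\mu=\mu_{a,a,b}$ of [12] has density proportional to
$$
\Delta(x)^{a-m}\Delta(e-x)^{b-m}\,{}_2F_1(a,b;2a;x),\qquad 0<x<e.
$$
Its stationarity is the square root form of Theorem 3.1 of [12]. We include a proof.

**Proposition 2.2.** *There is $\varepsilon_0>0$ such that $P^2(x,\cdot)\ge\varepsilon_0P(e,\cdot)$ for all $x\in I$. The unique stationary distribution of $P$ is $\mu$, and the laws of $X_n$ and $S_n$ tend to $\mu$ in total variation.*

**Proof.** Up to a constant not depending on $x$, the density of $x^{1/2}Wx^{1/2}$ at $y$ is
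$$
\Delta(x)^a\Delta(y)^{b-m}\Delta(x+y)^{-a-b}.\tag{2.5}
$$
Hence $P(x,\cdot)\ge\Delta(x)^aP(e,\cdot)$ on $I$, which gives the minorization. By Doeblin's theorem, only the stationarity of $\mu$ remains to be shown.

Put $H_\beta(z)={}_2F_1(a,\beta;2a;-z)$. Euler's integral and Euler's relations ([16], Theorems 7.4.2 and 7.4.3) give the following three facts. First, $H_\beta(z)=E\,\Delta(e+zY)^{-\beta}$ for $z>-e$, where $Y$ has density proportional to $\Delta(y)^{a-m}\Delta(e-y)^{a-m}$. For $z\in\Omega$ this reads
$$
H_\beta(z)\propto\Delta(z)^{m-2a}\int_{0<t<z}\Delta(t)^{a-m}\Delta(z-t)^{a-m}\Delta(e+t)^{-\beta}dt.\tag{2.6}
$$
Second, $H_b(z)=\Delta(e+z)^{a-b}H_{2a-b}(z)$. Third, $\Delta(e-x)^b\,{}_2F_1(a,b;2a;x)=H_b(z)$ for $z=x(e-x)^{-1}$. In this variable $z$, the density of $\mu$ is therefore proportional to
$$
\Delta(z)^{a-m}\Delta(e+z)^{-a}H_b(z).\tag{2.7}
$$
With $x'=(e+y)^{-1}$, we have $\Delta(x+y)=\Delta(e+y)\Delta(z+e-x')/\Delta(e+z)$. So the integral of (2.5) against $\mu$ is proportional to $\Delta(y)^{b-m}\Delta(e+y)^{-a-b}$ times
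$$
\begin{aligned}
&\int_\Omega\Delta(z)^{2a-m}H_{2a-b}(z)\Delta(z+e-x')^{-a-b}dz\\
&\qquad\propto\int_\Omega\Delta(t)^{a-m}\Delta(e+t)^{b-2a}\Delta(t+e-x')^{-b}dt\ \propto\ {}_2F_1(a,b;2a;x').
\end{aligned}
$$
The first step uses (2.6) and a beta integral in $z-t$. The second is Euler's integral with $Y=(e+t)^{-1}$. Since $dy=\Delta(x')^{-2m}dx'$, the measure $\mu P$ is a finite multiple of $\mu$. The minorization, applied to a small ball, confirms that $\mu$ has finite mass. The multiple is then $1$. $\square$

The next bounds come from a reduction to one diagonal entry, as in [13].

**Proposition 2.3.** *Let $k\ge r$ be an integer, and put*
$$
p_k=\frac{b+k}{a-2k},\qquad q_k=\frac{a+k}{b-2k},\qquad \gamma_k=1+\frac{p_kq_k-1}{q_k}+q_k^{-1/2}.
$$
*If $a>2k$, then $\|W_{11}\|_k\le p_k$ and $\big\|\|W\|\big\|_k\le18p_k$. If also $b>2k$, then $\|(W^{-1})_{11}\|_k\le q_k$, and for $X\sim\mu$,*
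$$
\big\|\|X^{-1}\|\big\|_k\le18\gamma_k,\qquad \big\|\|X\|\big\|_k\le18q_k\gamma_k.
$$

**Proof.** We have $EW_{11}^k=\prod_{j=0}^{k-1}\frac{b+j}{a-m-j}\le p_k^k$, and similarly for $W^{-1}$. The unit sphere has a $1/4$-net of at most $9^r$ points, and $\|Y\|\le2\max\langle Y\xi,\xi\rangle$ over this net for $Y\in\Omega$. Hence $\big\|\|Y\|\big\|_k\le18\|Y_{11}\|_k$ whenever $Y$ is invariant.

Let $X\sim\mu$ be independent of $W$, and put $U=X^{1/2}WX^{1/2}$, $\alpha=\|X_{11}\|_k$ and $\beta=\|(X^{-1})_{11}\|_k$. By invariance of $W$,
$$
U_{11}\sim X_{11}W_{11},\qquad (U^{-1})_{11}\sim(X^{-1})_{11}(W^{-1})_{11}.
$$
Since $X^{-1}\sim e+U$, we get $\beta\le1+p_k\alpha<\infty$.

Also $X\sim g(U^{-1})$, where $g(t)=t/(1+t)$. Concavity of $g$ gives $g(U^{-1})_{11}\le g((U^{-1})_{11})$. Concavity of $t\mapsto g(t^{1/k})^k$ then gives $\alpha\le g(q_k\beta)$. Thus $(\beta-1)(1+q_k\beta)\le p_kq_k\beta$. This implies $\beta\le\gamma_k$ and $\alpha\le q_k\gamma_k$. $\square$

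## 3 Divergence and convergence of the continued fraction

Let $\lambda=\lim_n n^{-1}E\log\|D_n(X_0)\|$, with $X_0\sim\mu$, be the top Lyapunov exponent. Our main result is the following.

**Theorem 3.1.** *Let $M\ge10^{10}$. There is $r_0(M)$, and for each $r\ge r_0(M)$ there is $a_0(M,r)$, such that the following hold for $a\ge a_0(M,r)$ and $b=Ma^3/r^2$.*

1. *$\lambda\ge\frac1{100}\sqrt{a/b}$.*
2. *Almost surely, $(S_n)$ diverges, and so does its subsequence along every arithmetic progression.*
3. *No measurable map $\phi:\Omega^{\mathbb N}\to\Omega$ satisfies $\phi(W_1,W_2,\ldots)=F_{W_1}(\phi(W_2,W_3,\ldots))$ almost surely.*

The proof requires five propositions. Until it is complete, $M$ is fixed, $b=Ma^3/r^2$, and
$$
\theta=\frac r{\sqrt M},\qquad\kappa=\frac{8\theta}r=\frac8{\sqrt M},\qquad h=\sqrt{\frac{a-m}b}.
$$
Note that $ah\to\theta$ as $a\to\infty$. Let $\sigma\in(0,1)$ solve $\sigma^2=2\kappa(1-\sigma)$. Since $\sigma\le\sqrt{2\kappa}<1/76$,
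$$
\sigma/\kappa=2(1-\sigma)/\sigma\ge150.\tag{3.1}
$$
To $x\in\Omega$ we associate
$$
u=x/h,\qquad c=(u-e)(u+e)^{-1},\qquad\rho=(e-c^2)^{1/2},\qquad R=\|u\|+\|u^{-1}\|.
$$
We use $c$, which ranges over $-e<c<e$, as a coordinate. A tangent vector $v\in V$ at $c$ is measured by
$$
Q_c(v)=100\operatorname{tr}(v^2)+55\operatorname{tr}(vcvc)-8\operatorname{tr}(v^2\rho^2).\tag{3.2}
$$
Clearly $37|v|^2\le Q_c(v)\le155|v|^2$. For linearly independent $\mathbf v=(v_1,\ldots,v_N)$, let $\Psi(c,\mathbf v)$ be the logarithm of their Gram determinant for $Q_c$.

Let $B$ be a centered Gaussian element of $V$ with $E(\operatorname{tr}Bs)^2=\frac2r|s|^2$ for $s\in V$. For every square matrix $A$,
$$
E(BAB)=\tau(A)e+A^*/r.\tag{3.3}
$$
Let $\eta$ be the derivative of $\rho$ in the direction $v$, and set
$$
f(c)=-\kappa c-\tau(c)\rho^2-c\rho^2/r,\qquad\dot c=\rho B\rho,\qquad\dot v=\eta B\rho+\rho B\eta.
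$$
For a smooth function $G(c,\mathbf v)$, define
$$
\mathcal AG=DG\big[f(c),Df(c)\mathbf v\big]+\tfrac12E\,D^2G\big[(\dot c,\dot{\mathbf v}),(\dot c,\dot{\mathbf v})\big].
$$
Finally, let $\Phi$ be the map $F_{W_2}\circ F_{W_1}$ written in the coordinate $c$.

**Proposition 3.1.** *Fix $r$ and $N$, and let $G$ be either $\Psi$ or $\tau(c^2)$. There is $C=C(r,N)$ such that, as $a\to\infty$,*
$$
\frac{4a}r\,E\big[G(\Phi(c),D\Phi(c)\mathbf v)-G(c,\mathbf v)\big]=\mathcal AG(c,\mathbf v)+o(1)R^C,
$$
*uniformly in $c$ and in the $Q_c$-orthonormal family $\mathbf v$.*

**Proof.** Write $h^2W_i=e+\xi_i$, so that $E\xi_i=0$. We have $b/a\to\infty$. By (2.1) and the central limit theorem for Wishart matrices, $\sqrt a\,\xi_i$ tends to $\sqrt{r/2}\,B$ in law and with all moments. Each moment of $\|(e+\xi_i)^{-1}\|$ stays bounded.

One step sends $u$ to $(u+he+u^{1/2}\xi u^{1/2})^{-1}$. Inversion of $u$ changes $c$ into $-c$. Expanding $c=e-2(e+u)^{-1}$, we find that one step sends $c$ to
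$$
-\Big[c+\frac h2(e-c)^2+\frac12\rho\xi\rho-\frac14\rho\xi(e+c)\xi\rho+\cdots\Big].
$$
Consequently
$$
\Phi(c)=c-2hc+\frac12\rho(\xi_1-\xi_2)\rho-\frac14\rho\big[\xi_1(e+c)\xi_1-\xi_2(e-c)\xi_2\big]\rho+\cdots.\tag{3.4}
$$
The omitted terms of degree two in $(h,\xi_1,\xi_2)$ either contain $h$ or are bilinear in $(\xi_1,\xi_2)$. Their expectations are $O(a^{-2})$.

After multiplication by $4a/r$, the mean of the displayed increment tends to $-\kappa c-\rho E(BcB)\rho=f(c)$. The covariance of its term linear in $\xi$ tends to that of $\rho B\rho$. The expansion of $D\Phi(c)v$ is the derivative of (3.4) in $c$. Taylor's formula thus gives the main term $\mathcal AG$.

To bound the remainder, suppose that $0\le h\le1$ and that the norms of $u^{\pm1}$ and $(e+\xi_i)^{\pm1}$ are at most $L\ge2$. These conditions persist on the segment from $(0,0,0)$ to $(h,\xi_1,\xi_2)$. All square roots and inverses occurring in $\Phi$ are then taken at matrices with spectra in $[L^{-C},L^C]$. So the derivatives of $\Phi$ in $(c,h,\xi_1,\xi_2)$ of order at most four are bounded by a power of $L$. So is $(D\Phi)^{-1}$, by the explicit inverse given before (2.3).

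It follows that the derivatives of $G(\Phi(c),D\Phi(c)\mathbf v)$ in $(h,\xi_1,\xi_2)$ of order at most three are bounded by a power of $L$. The expected Taylor remainder is therefore $O(a^{-3/2})R^C$. $\square$

Let $\nu$ be the generalized inverse Gaussian distribution
$$
\nu(du)\propto\Delta(u)^{-m}\exp\big(-\theta\operatorname{tr}(u+u^{-1})\big)du,
$$
and put
$$
\mathcal E=\frac1r+|\tau(c)|+|\tau(c^3)|+|\tau(\rho^2)-\sigma|.
$$

**Proposition 3.2.**

1. *For fixed $r$, as $a\to\infty$, the law of $u$ under $\mu$ tends to $\nu$, and each moment of $R$ stays bounded.*
2. *As $r\to\infty$, $\int R\,\mathcal E\,d\nu\to0$.*

**Proof.** 1) In Proposition 2.3 we have $q_k/h^2\to1$ and $a(p_kq_k-1)\to3k$. Hence, for $k\ge r$,
$$
\limsup_{a\to\infty}\|R\|_k\le36(1+3k/\theta).\tag{3.5}
$$
In particular the laws of $u$ are tight in $\Omega$. By (2.6) and (2.7), the density of $z=x(e-x)^{-1}$ is proportional to
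$$
\Delta(z)^{-m}\,\Delta(e+z)^{-a}\,E\big[\Delta(e-z^{-1}T)^{a-m}\mathbf 1_{T<z}\big],\qquad T\sim\beta^{(2)}_{a,b-a}.
$$
The last two factors are at most $1$, and $T/h^2\to e$ in probability. At $z=hy$ these factors tend to $\exp(-\theta\operatorname{tr}y)$ and $\exp(-\theta\operatorname{tr}y^{-1})$. Since $z/h=u(e-hu)^{-1}$, tightness and dominated convergence on compact sets prove the assertion.

2) Taking $k=r$ in (3.5) shows that $\|R\|_{L^2(\nu)}\le36(1+3\sqrt M)$ for all $r$. It is therefore enough to prove that $\mathcal E\to0$ in $L^2(\nu)$.

The logarithms $\ell_1>\cdots>\ell_r$ of the eigenvalues of $u$ have density proportional to
$$
\prod_{i<j}\sinh\frac{\ell_i-\ell_j}2\ \exp\Big(-2\theta\sum_i\cosh\ell_i\Big).
$$
Its support is convex, and the Hessian of its negative logarithm is at least $2\theta$. For such a density, the Brascamp–Lieb inequality [7] gives $\operatorname{Var}g\le(2\theta)^{-1}E|\nabla g|^2$. The eigenvalues of $c$ are $\tanh(\ell_i/2)$, so $\operatorname{Var}\tau(c^k)\le k^2/(8\theta r)\to0$. The symmetry $u\mapsto u^{-1}$ shows that $\tau(c)$ and $\tau(c^3)$ have mean zero.

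Stationarity of $\mu$, Proposition 3.1 and part 1 give $\int\mathcal A\tau(c^2)\,d\nu=0$. By (3.3),
$$
\mathcal A\tau(c^2)=\tau(\rho^2)^2-2\kappa\big(1-\tau(\rho^2)\big)+O\big(|\tau(c)|+1/r\big).
$$
Since the variance of $\tau(\rho^2)$ tends to zero, its mean tends to $\sigma$. $\square$

The next proposition is the key step. The drift contracts at a rate of order $\kappa$. The noise stretches at the much larger order $\sigma$, except on entries $v_{ij}$ for which the eigenvalues $c_i$ and $c_j$ are nearly opposite. The last two terms of (3.2) are chosen to deal with these entries.

**Proposition 3.3.** *There is an absolute constant $C_0$ such that, for every $c$ and every $Q_c$-orthonormal family $\mathbf v=(v_1,\ldots,v_N)$,*
$$
\mathcal A\Psi(c,\mathbf v)\ge\frac{4\kappa N}{155}-C_0-C_0N^2R\,\mathcal E.
$$

**Proof.** We first treat a single vector $v$. Work in an eigenbasis of $c$, and write $c_i=\sin\psi_i$ and $\rho_i=\cos\psi_i$ with $|\psi_i|<\pi/2$. From $\eta\rho+\rho\eta=-(cv+vc)$ we get
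$$
\eta_{ij}=-T_{ij}v_{ij},\qquad T_{ij}=\frac{c_i+c_j}{\rho_i+\rho_j}=\tan\frac{\psi_i+\psi_j}2.
$$
As $T_{ij}^2\le\max_kc_k^2/\rho_k^2\le R$, we have $|\eta|^2\le R|v|^2$. Also $\operatorname{tr}(g(c)\rho\eta)=-\operatorname{tr}(g(c)cv)$ for any polynomial $g$. Put
$$
\Pi(v)=\frac1r\sum_{k=0}^4\big(\operatorname{tr}c^kv\big)^2,
$$
and write $\simeq$ for equality up to $O(\Pi(v)+R\mathcal E|v|^2)$, with an absolute constant.

*Second order terms.* We apply (3.3). Its term $A^*/r$ contributes $O(R|v|^2/r)$. Its term $\tau(A)e$ splits a trace into two traces.

If the two factors $v$ or $\eta$ fall in different traces, each trace has the form $\operatorname{tr}(g(c)v)$ with $\deg g\le4$, and the contribution is $O(\Pi(v))$. If they fall in the same trace, the other factor is $\tau(\rho^2)=\sigma+O(\mathcal E)$, or $\tau(c\rho^2)=O(\mathcal E)$, or $\tau(\rho^4)$. The expected quadratic parts of the three traces in (3.2) are therefore
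$$
E\operatorname{tr}\dot v^2\simeq2\sigma\operatorname{tr}\eta^2,
$$
$$
E\operatorname{tr}\big(\dot vc\dot vc+v\dot cv\dot c+4\dot v\dot cvc\big)\simeq4\sigma\operatorname{tr}(\eta\rho vc),
$$
$$
\begin{aligned}
&E\operatorname{tr}\big(\dot v^2\rho^2-v^2\dot c^2-2v\dot vc\dot c-2v\dot v\dot cc\big)\\
&\qquad\simeq\sigma\operatorname{tr}(\eta^2\rho^2)+\tau(\rho^4)\operatorname{tr}\eta^2-\sigma\operatorname{tr}(v^2\rho^2)-2\sigma\operatorname{tr}(v\eta\rho c).
\end{aligned}
$$

*First order terms.* We have $\|f(c)+\kappa c\|\le\mathcal E$ and $Df(c)v=-\kappa v-\tau(v)\rho^2+O(\mathcal E|v|)$. The term $\tau(v)\rho^2$ contributes $O(\Pi(v))$. Up to $\simeq$, the three traces thus have drifts
$$
-2\kappa\operatorname{tr}v^2,\qquad-4\kappa\operatorname{tr}(vcvc),\qquad2\kappa\operatorname{tr}v^2-4\kappa\operatorname{tr}(v^2\rho^2).
$$

*The coefficient of $v_{ij}^2$.* For a pair $(i,j)$, set
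$$
s=\sin^2\frac{\psi_i+\psi_j}2,\qquad t=\cos^2\frac{\psi_i-\psi_j}2,\qquad\omega=\rho_i^2+\rho_j^2=2s+2t-4st.
$$
Then $t-s=\rho_i\rho_j$, so $0\le s<t\le1$. With $T=T_{ij}$, we also have
$$
T^2=\frac s{1-s},\qquad c_ic_j=s+t-1,
$$
$$
T(\rho_ic_j+\rho_jc_i)=2s,\qquad T(\rho_ic_i+\rho_jc_j)=2s(2t-1).
$$
Collecting terms, and using $\tau(\rho^4)\le\tau(\rho^2)\le\sigma+\mathcal E$, we obtain
$$
\mathcal AQ\ge\sum_{i,j}(\sigma A_1+\kappa A_2)v_{ij}^2-C\Pi(v)-CR\mathcal E|v|^2,
$$
where
$$
A_1=192T^2-220s+4(1-T^2)\omega-16s(2t-1),
$$
$$
A_2=4-220(s+t)+16\omega\ \ge\ 4-440t.
$$
For fixed $s$, the function $A_1$ is affine in $t$. Since $s/(1-s)\ge s+s^2$,
$$
A_1\big|_{t=s}=\frac{192s}{1-s}-188s-64s^2\ge4s,
$$
$$
A_1\big|_{t=1}=\frac{192s}{1-s}-252s+8\ge192s^2-60s+8>3.
$$
Hence $A_1\ge3t$. By (3.1), $\sigma A_1+\kappa A_2\ge4\kappa$, and so
$$
\mathcal AQ(c,v)\ge4\kappa|v|^2-C\Pi(v)-CR\mathcal E|v|^2.\tag{3.6}
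$$

*Passage to volumes.* The form $\Pi$ is not small, but it has rank at most five. Each linear form $r^{-1/2}\operatorname{tr}(c^kv)$ is bounded by $|v|\le Q_c(v)^{1/2}$. Bessel's inequality therefore gives $\sum_i\Pi(v_i)\le5$.

Let $(g_{ij})$ be the derivative of the Gram matrix in the direction $(\dot c,\dot{\mathbf v})$. Expanding $\log\det$ at the identity gives
$$
\mathcal A\Psi=\sum_i\mathcal AQ(c,v_i)-\frac12\sum_{i,j}Eg_{ij}^2.
$$
Each $g_{ij}$ has the form $\operatorname{tr}(BA)$ with $|A|\le C\sqrt R$. Thus $Eg_{ij}^2\le CR/r\le CR\mathcal E$. We conclude with (3.6) and $1/155\le|v_i|^2\le1$. $\square$

We can now fix the parameters. Take $N=\lceil200C_0/\kappa\rceil$, which depends only on $M$. Put
$$
\Lambda(x)=\inf_{\mathbf v}E\big[\Psi(\Phi(c),D\Phi(c)\mathbf v)-\Psi(c,\mathbf v)\big].
$$
The increment depends only on the span of $\mathbf v$, so we may restrict the infimum to orthonormal families. Note that $\frac4{155}-\frac1{200}>\frac1{50}$.

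First choose $r_0(M)$ using part 2 of Proposition 3.2, and so that $r_0(r_0-1)/2\ge N$. Then choose $a_0(M,r)$ using Proposition 3.1 and part 1 of Proposition 3.2. By Proposition 3.3, this can be done so that
$$
\int\Lambda\,d\mu\ge\frac r{4a}\cdot\frac{\kappa N}{50}=4N\lambda_0,\qquad\text{where }\lambda_0=\frac1{100}\sqrt{\frac ab}.\tag{3.7}
$$
In the next two propositions, $r\ge r_0(M)$ and $a\ge a_0(M,r)$ are fixed.

Call $(x,v)\in I\times V$ *generic* if $x$ has simple spectrum and all off-diagonal entries of $v$ in an eigenbasis of $x$ are nonzero.

**Proposition 3.4.**

1. *If $(x,v)$ is generic, then $\liminf_n\frac1{2n}E\log|D_{2n}(x)v|\ge\lambda_0$.*
2. *For $X_0=x\in I$ and $v\ne0$, the pair $(X_2,D_2(x)v)$ is almost surely generic.*

**Proof.** 1) In an eigenbasis of $x$, consider the vectors $\epsilon v\epsilon$, where $\epsilon$ is a diagonal matrix of signs. Their average with weights $\epsilon_k\epsilon_l$ isolates the entries $(k,l)$ and $(l,k)$ of $v$. So they span a space of dimension at least $r(r-1)/2$. Choose $N$ linearly independent ones, $v_1,\ldots,v_N$.

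We have $\epsilon x\epsilon=x$ and $F_{\epsilon w\epsilon}(\epsilon y\epsilon)=\epsilon F_w(y)\epsilon$. By invariance of the $W_n$, every $|D_{2n}(x)v_i|$ has the law of $|D_{2n}(x)v|$.

The derivative of $x\mapsto c$ and its inverse are bounded on $I$, since $h$ is fixed. Hadamard's inequality and the Markov property now give
$$
2N\,E\log|D_{2n}(x)v|\ge\sum_{j<n}E\Lambda(X_{2j})-C(x,v).
$$
By (2.3) and (2.4), the variables $\Lambda(X_{2j})$ are bounded in $L^2$. By Proposition 2.2 their means tend to $\int\Lambda\,d\mu$. The assertion follows from (3.7).

2) Let $H$ be the derivative of $x^{1/2}$ in the direction $v$, and let $A=Hx^{-1/2}$. The derivative of $U=x^{1/2}Wx^{1/2}$ is $AU+UA^*$. Its $(k,l)$ entry in an eigenbasis $(\xi_k)$ of $U$, with eigenvalues $y_k$, is
$$
y_l\langle\xi_k,A\xi_l\rangle+y_k\langle\xi_l,A\xi_k\rangle.
$$
Suppose that $v$ is not proportional to $x$. Then $A$ is not scalar, so $\langle\xi_k,A\xi_l\rangle\neq0$ for $k\ne l$ and almost every orthonormal basis. As $U$ has a density, all these off-diagonal entries are almost surely nonzero. The map $U\mapsto(e+U)^{-1}$ keeps the eigenbasis, and its derivative multiplies each entry by a nonzero number. Thus one step produces a generic pair, and so does the next.

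If $v$ is proportional to $x$, its image is a nonzero multiple of $X_1(e-X_1)$. This is almost surely not proportional to $X_1$, and the previous case applies. $\square$

**Proposition 3.5.** *For every two-point motion in $I$ with $X_0\ne\tilde X_0$ almost surely,*
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sum_{j<n}\mathbb P\big(|X_j-\tilde X_j|\le\delta\big)=0.
$$

**Proof.** By conditioning and the reverse Fatou lemma, we may assume that the starting pair is deterministic. Write $\tilde X_n=X_n+\delta_nv_n$, with $\delta_n>0$ and $|v_n|=1$. The triple $Z_n=(X_n,\delta_n,v_n)$ evolves by
$$
(x,\delta,v)\mapsto\big(F_W(x),\ \delta|v'|,\ v'/|v'|\big),\qquad v'=\frac{F_W(x+\delta v)-F_W(x)}\delta.
$$
This map extends continuously to $\delta=0$, with $v'=DF_W(x)v\neq0$. The extended chain is Feller, and it preserves both $\{\delta=0\}$ and $\{\delta>0\}$. By (2.3) and (2.4), the function $\ell(x,\delta,v)=E\log|v'|$ is continuous, the variables $\ell(Z_n)$ are bounded in $L^2$, and the laws of the $Z_n$ are tight.

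Suppose that the conclusion fails. By the portmanteau theorem, some limit point $\zeta$ of the Cesàro means of these laws has a nonzero restriction $\zeta_0$ to $\{\delta=0\}$. Both $\zeta$ and $\zeta_0$ are stationary. By part 2 of Proposition 3.4, $\zeta_0$ is carried by generic pairs. Stationarity gives, for every $n$,
$$
\int\ell\,d\zeta_0=\int\frac1{2n}E\log|D_{2n}(x)v|\,d\zeta_0.
$$
The integrand on the right is at least $-C\log(2+\|x^{-1}\|)$, which is integrable. Fatou's lemma and part 1 of Proposition 3.4 yield
$$
\int\ell\,d\zeta_0>0.\tag{3.8}
$$

On the other hand, let $\chi_L$ equal $1$ on $(-\infty,-2L]$, equal $0$ on $[-L,\infty)$, and be affine in between. Put $g_L(t)=-\int_t^0\chi_L\le0$. Its derivative $\chi_L$ is $1/L$-Lipschitz, and the increments of $\log\delta_j$ are bounded in $L^2$. Hence
$$
Eg_L(\log\delta_{j+1})-Eg_L(\log\delta_j)\ge E\big[\chi_L(\log\delta_j)\ell(Z_j)\big]-C/L.
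$$
Average over $j<n$, use $g_L\le0$, and pass to the limit defining $\zeta$. We get $\int\chi_L(\log\delta)\,\ell\,d\zeta\le C/L$. Letting $L\to\infty$ gives $\int\ell\,d\zeta_0\le0$, contrary to (3.8). $\square$

**Proof of Theorem 3.1.** 1) For $\mu$-almost every $x$ there is a unit vector $v$ such that $(x,v)$ is generic. Proposition 3.4 and Fatou's lemma give $\lambda\ge\lambda_0$.

2) Suppose that $(S_{kn+i})_n$ converges with probability $p>0$. For each $\delta>0$, we then have $\mathbb P(|S_j-S_{j+k}|\le\delta)\ge p/2$ for all large $j\equiv i \pmod k$. By (2.2), the limit in Proposition 3.5 is at least $p/(2k)$ for the motion started from $(e,S_k)$. As $S_k\ne e$, this is a contradiction. There are only countably many progressions, so the assertion follows.

3) Suppose that $\phi$ exists. Then $Y=\phi(W_1,W_2,\ldots)$ takes values in $I$ and its law is stationary, so $Y\sim\mu$. Let $Y_n$ be obtained from $Y$ by replacing $(W_j)_{j>n}$ with an independent copy. By martingale convergence,
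$$
E|Y-Y_n|^2=2E\big|Y-E(Y\mid W_1,\ldots,W_n)\big|^2\to0.
$$
Iterating the equation for $\phi$ shows that $(Y,Y_n)$ has the law at time $n$ of the two-point motion started from $\mu\otimes\mu$. Since $\mu$ has no atoms, this contradicts Proposition 3.5. $\square$

Divergence cannot occur at a smaller order of $b$, as the next theorem shows.

**Theorem 3.2.** *Let $r\ge2$ and $a,b>(r-1)/2$. If $b\le10^{-17}a^3/r^2$, then $S_n$ converges almost surely, and its limit has distribution $\mu_{a,a,b}$.*

**Proof.** In view of Proposition 2.2, it suffices to prove convergence. Since $b>r/4$, the hypothesis forces $a\ge2\cdot10^5r$. We use Proposition 2.3 with $k=r$ and distinguish two cases.

*Case $b\le10^4r$.* Here $E\|W\|\le18p_r<1$. The function $(1+t)^{-1/2}$ is $\frac12$-Lipschitz on $[0,\infty)$, so for $x,\tilde x\in I$,
$$
|F_w(x)^{1/2}-F_w(\tilde x)^{1/2}|\le\|w\|\,|x^{1/2}-\tilde x^{1/2}|.
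$$
Therefore $E|S_{n+1}^{1/2}-S_n^{1/2}|\le\sqrt r\,(E\|W\|)^n$, which is summable.

*Case $b>10^4r$.* Put $\varepsilon=p_rq_r-1$ and $L=72\gamma_r$. We have $\varepsilon\le7r/\min(a,b)$ and $q_r\ge a/b$. The hypothesis then gives $\varepsilon\le10^{-3}\min(1,q_r^{1/2})$, and so $\gamma_r\le1+2q_r^{-1/2}$. Together with Markov's inequality, this yields
$$
4\varepsilon L<1,\qquad\mu\big(\|x^{-1}\|>L\big)\le4^{-r}\le1/16.\tag{3.9}
$$
Let $d$ be the Riemannian distance on $\Omega$ with length element $|x^{-1/2}vx^{-1/2}|$. Inversion is an isometry for $d$. We estimate the two other operations in $F_W$.

First consider $x\mapsto U=x^{1/2}Wx^{1/2}$. Let $H$ be the derivative of $x^{1/2}$ in the direction $v$, and put $A=x^{-1/2}H$ and $J=x^{-1/2}vx^{-1/2}=A+A^*$. In an eigenbasis of $x$ we have $A_{ij}=J_{ij}\sqrt{x_j}/(\sqrt{x_i}+\sqrt{x_j})$, so $|A|\le|J|$. The squared length at $U$ of the image of $v$ is
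$$
2\operatorname{tr}A^2+2\operatorname{tr}(W^{-1}AWA^*).
$$
Let $w_1,\ldots,w_r$ be the eigenvalues of $W$ in random order. By Proposition 2.3 and the Cauchy–Schwarz inequality,
$$
r+r(r-1)E(w_1/w_2)=E(\operatorname{tr}W\operatorname{tr}W^{-1})\le r^2(1+\varepsilon).
$$
Hence $E(w_1/w_2)\le1+2\varepsilon$. The eigenbasis of $W$ may be taken independent of its eigenvalues, so $E\operatorname{tr}(W^{-1}AWA^*)\le(1+2\varepsilon)|A|^2$. The expected squared length is thus at most $(1+4\varepsilon)|J|^2$. Integrating along a geodesic gives
$$
E\,d\big(x^{1/2}Wx^{1/2},\tilde x^{1/2}W\tilde x^{1/2}\big)\le\sqrt{1+4\varepsilon}\ d(x,\tilde x).\tag{3.10}
$$

Next, translation by $e$ does not increase $d$, and as in [6],
$$
d(e+y,e+\tilde y)\le\frac L{1+L}\,d(y,\tilde y)\qquad\text{if }y,\tilde y\le Le.\tag{3.11}
$$
Indeed, by the arithmetic-geometric mean inequality, the geodesic from $y$ to $\tilde y$ stays below $Le$. There the translation multiplies the length element by at most $L/(1+L)$. The same property of geodesics gives $|x-\tilde x|\le d(x,\tilde x)$ on $I$.

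Take the two-point motion in (2.2) with $k=1$. Let $\mathcal G_n$ be the event that $\|X_j^{-1}\|$ and $\|\tilde X_j^{-1}\|$ are both at most $L$ for at least half of the $j\in\{1,\ldots,n\}$. The product of the first $n$ ratios of distances in (3.10) has mean at most $(1+4\varepsilon)^{n/2}$. On $\mathcal G_n$, the contraction (3.11) applies at least $n/2$ times. Therefore
$$
E|S_{n+1}-S_n|\le E\,d(e,S_1)\left(\frac{1+4\varepsilon}{1+1/L}\right)^{n/2}+\sqrt r\ \mathbb P(\mathcal G_n^c).
$$
The first term decays exponentially by (3.9). On $\mathcal G_n^c$, one of the two chains spends more than a quarter of its time in a set of $\mu$-measure at most $1/16$. Under the minorization of Proposition 2.2, the probability that the time average of a bounded function exceeds its stationary mean by a fixed amount is exponentially small, uniformly in the starting point (Glynn and Ormoneit [9]). So the second term also decays exponentially, and $\sum_n|S_{n+1}-S_n|<\infty$ almost surely. $\square$

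**Remark 3.1.**

1. Theorem 3.2 and Theorem 3.1 with $M=10^{10}$ prove (1.3). The constants are not optimized, and $r_0$ and $a_0$ are not computed. We do not prove that the set of $b$ giving divergence is an interval.

2. The series $\sum_nW_n^{-1}$ diverges almost surely for all parameters. By Theorem 3.1, the convergence criterion invoked in [12] is therefore not valid for the square root division.

3. The obstruction comes from the position of the square root. Replace $F_w$ by the linear fractional map $x\mapsto(e+w^{1/2}xw^{1/2})^{-1}$, of the type considered in [11]. By induction, each convergent keeps the law of $S_n$, since it is invariant and its eigenvalues have the same law. By (3.11), this map contracts $d$ on $I$ by the factor $\|w\|/(1+\|w\|)$, so the new fraction converges almost surely for all parameters. Thus the laws of the individual convergents, and in particular their spherical Fourier transforms, cannot detect the divergence in Theorem 3.1.
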